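# Tracking the Best Channel Without Observing It: Minimax Switching Regret for PUE Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primary user emulation (PUE) attacker never sees the reward of the channel it attacks. Dabaghchian, Alipour-Fanid, Zeng, Wang and Auer bounded its regret against the best fixed channel. We determine, up to absolute constants, its minimax regret against the best channel *sequence*. Suppose there are $K$ channels and $T$ slots, the sequence has $S$ segments, and in any slot the attacker may listen to $m$ other channels at a price $\lambda\in[0,1]$. The minimax regret is
$$\Theta\Big(\min\big\{T,\ \sqrt{dST}+(\lambda dS)^{1/3}T^{2/3}\big\}\Big),$$
where $d=(K/m)\ln K$ if the observed channels are random and $d=K/m+\ln K$ if the attacker chooses them. In each case one algorithm attains this rate for all $S$ and $T$ without knowing either. The result extends both earlier upper bounds to moving comparators and, at $S=1$, closes their logarithmic gaps.

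## I. Introduction

In a cognitive radio network, secondary users transmit on licensed channels that they sense to be idle. A PUE attacker imitates a primary user during sensing and drives them away. The attacked channel is then silent whether or not anyone wanted it, so the attacker can learn only by listening elsewhere.

Dabaghchian et al. [1] introduced two schemes for this problem. In *Attack-OR-Observe* (AORO), a slot spent listening cannot be used to attack, and their algorithm POLA has regret $O((K\ln K)^{1/3}T^{2/3})$. In *Attack-But-Observe-Another* (ABOA), the attacker hears $m$ other channels in every slot. Their algorithm PROLA draws these channels at random, and its stated regret is $O(\sqrt{T(K/m)\ln K})$.

Both bounds compare the attacker with one fixed channel. This benchmark is weak when the secondary users move. We compare with sequences of channels, and we do not assume that the number of changes is known. There are two difficulties. First, the attacker cannot notice that its favorite channel has deteriorated without leaving it. Second, following frequent changes takes more exploration and more paid listening than the fixed-channel guarantee can afford.

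Our contributions are as follows.

- We give an algorithm, SOLA (*Self-financed Observation Learning Algorithm*), with regret $O(\sqrt{dST}+(\lambda dS)^{1/3}T^{2/3})$ simultaneously for all $S$ and $T$. No logarithmic factor is hidden.
- We prove a matching lower bound for all $K,m,\lambda,S,T$. It holds even if $S$ and $T$ are known.
- We deduce the minimax rates of ABOA and AORO, which correspond to the two ends of the price range.

These results also show the following.

- The $\ln K$ in the bound for PROLA is necessary under uniformly random observation. It becomes additive when the attacker chooses where to listen.
- The $\ln K$ in the bound for POLA can be removed.

Section II reviews earlier work, and Section III gives the model. Section IV presents and analyzes the algorithm. Section V compares the bounds, and Section VI concludes. The lower bound is proved in the Appendix.

## II. Related Work

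### A. PUE Attacks in Cognitive Radio Networks

Our model is that of [1], with a listening price added so that both schemes can be treated together. For $m=1$, that paper also gives lower bounds of order $\sqrt{KT}$ and $K^{1/3}T^{2/3}$.

We compare with the rates stated in [1] but do not rely on its proofs. In particular, its Corollary 2 needs a vanishing uniform mixing rate. The stated value $1/2$ loses at least $T/4$ when one channel always has reward one and the others have reward zero.

### B. Multi-armed Bandit Problems

Alon et al. [2] classified feedback graphs, and Esposito et al. [3] treated stochastic ones. Seldin et al. [4] studied limited advice and paid observations. These results concern a fixed comparator and leave logarithmic gaps.

In decoupled bandits [5], the learner observes one arm of its choice, and fixed-comparator regret $O(\sqrt{KT})$ is attainable [6]. With such a query, Lu et al. [7] obtain regret $O(\sqrt{K|I|\ln K}\,\ln^{3/2}T)$ on every interval $I$. These learners can monitor the arm they play at no cost, which a PUE attacker cannot do.

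### C. Switching Regret

For ordinary bandits with known $S$, Exp3.S has regret $\tilde O(\sqrt{SKT})$ [8]. The closest work to ours is that of Zhang [9], who attains this rate, up to logarithmic factors, with $S$ unknown and an oblivious adversary. That learner observes its own reward. The result transfers to our model when $K=2$ and $\lambda=0$, because the two problems are then equivalent. We know of no earlier optimal switching bound in our model for general $K$, $m$ or $\lambda$.

We borrow several ideas.

- Retuning a main learner once subroutines have gained enough over it is from [9]. Qian and Wei [10] also pay for exploration with negative regret.
- Randomly scheduled tests at many scales appear in [11], [12].
- Shifted regularizers appear in [13], and the regularizer $(1-x)\ln(1-x)$ in [14].
- Lemma 3 is the counting argument behind the ballot theorem [15].
- The lower bound uses the standard construction of [8].

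### D. Adaptive Opponents

For ordinary bandits, Marinov and Zimmert [16] showed that optimal adaptation to $S$ is impossible against an adaptive adversary. Like [1] and [9], we assume an oblivious environment.

## III. System Model and Problem Formulation

### A. Primary and Secondary Users

There are $K\ge2$ channels. The users determine the reward $x_t(j)\in[0,1]$ for attacking channel $j$ in slot $t$. The rewards are arbitrary and fixed in advance.

### B. Attacker

Fix $1\le m\le K-1$ and $\lambda\in[0,1]$. In slot $t$ the attacker picks a channel $I_t$ and decides whether to listen. If it listens, it pays $\lambda$ and sees $x_t(j)$ for all $j$ in a set $O_t$ that excludes $I_t$. We consider two capabilities.

- **Random observation.** After these decisions, $O_t$ is drawn uniformly among the $m$-subsets of the other channels. This is the randomized feedback graph of [1]. Put $\rho=m/(K-1)$ and $d=(K/m)\ln K$.
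- **Chosen observation.** The attacker selects $O_t$, with $|O_t|\le m$, before seeing any reward of the slot. Put $\rho=1$ and $d=K/m+\ln K$.

ABOA is the case $\lambda=0$. In AORO there is no price, but each slot is used either to attack or to observe up to $m$ chosen channels.

### C. Problem Formulation

For $1\le S\le T$, define
$$\mathrm{Regret}(S,T)=\max_{j_1,\dots,j_T}\sum_{t=1}^Tx_t(j_t)-\mathbf E\sum_{t=1}^T\big(x_t(I_t)-\lambda\mathbf 1\{\text{listen in slot }t\}\big).$$
The maximum is over sequences that change at most $S-1$ times. The regret of [1] has $S=1$. Below, $C$ denotes an absolute constant that may change from line to line.

**Table I: Main Notation**

| Symbol | Meaning |
|---|---|
| $g,\ n,\ U$ | scale, maximum length and regret budget of a phase |
| $g_k,\ n_k,\ U_k$ | the same quantities at level $k$ |
| $p_t,\ b_t,\ \ell_t$ | base distribution, a draw from it, and its leader |
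| $w_t$ | a tracker's distribution on the non-leaders |
| $\pi,\ \beta,\ \epsilon$ | a scout's share of slots, listening rate and mark rate |
| $H,\ \tau$ | deposit threshold and last slot of a phase |

## IV. Online Learning-Based Attacking Strategy

SOLA works in phases. In each phase a *base* learner competes with the best fixed channel, while *scouts* try to earn more than the base. If their earnings cover the regret budget of the phase, the next phase is shorter. Otherwise it is longer.

**Theorem 1.** *Under either observation capability, SOLA uses only $K,m,\lambda$ and satisfies*
$$\mathrm{Regret}(S,T)\le C\min\big\{T,\ \sqrt{dST}+(\lambda dS)^{1/3}T^{2/3}\big\}$$
*for every reward sequence and all $1\le S\le T$.*

### A. Attacking Strategy: SOLA Learning Algorithm

**Parameters.** For $x\in[0,1]$, let $q(x)=\rho$ under random observation and $q(x)=\min\{1,\frac m2(x+\frac1K)\}$ under chosen observation. Take a function $\phi$ with
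$$\phi''(x)=\frac1{(x+1/K)\,q(x)}.$$
Let $\kappa$ be the least power of two that is at least $\int_0^1\phi''$. This integral is at least $\ln(K+1)/\rho$, with equality under random observation. Under chosen observation it is at most $\ln(K+1)+2K/m$. Hence
$$1/\rho\le\kappa\le4d.\tag{1}$$

If $\lambda>0$, round it up to a power of two. It suffices to prove the theorem for the rounded price. For a power of two $g\ge1$, put
$$\gamma(g)=\frac1{\max\{1,\lambda g\}},\qquad U(g)=\frac{\kappa g}{\gamma(g)},\qquad n(g)=gU(g).$$
These are powers of two, and
$$\lambda\gamma(g)\le1/g,\qquad 2U(g)\le U(2g)\le4U(g).\tag{2}$$

In a phase of scale $g$, write $U=U(g)$ and $n=n(g)$, and number the slots from 1. The *levels* are the integers $k\ge1$ with $16^k\le g$. Put $g_k=g/16^k$, $U_k=U(g_k)$ and $n_k=n(g_k)$. By (2), $U_k\le16^{-k}U$. Level $k$ divides slots $1,\dots,n$ into consecutive *blocks* of length $n_k$. Blocks of different levels are nested.

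**Base and trackers.** The base holds a distribution $p_t$, initially uniform. In every slot we draw $b_t\sim p_t$. Unless stated otherwise, the attacker attacks $b_t$ and does not listen.

The *leader* $\ell_t$ is initially channel 1. Whenever some channel has $p_t(j)>2/3$, that channel becomes the leader. Thus $p_t(j)\le2/3$ for all $j\ne\ell_t$.

A *tracker* holds a distribution $w_t$ with $w_t(\ell_t)=0$. When the leader changes, the tracker swaps the weights of the old and new leaders.

For convex $f$, let $D_f(y',y)=\sum_j[f(y'_j)-f(y_j)-f'(y_j)(y'_j-y_j)]$. A *learning step* for a distribution $y$, with parameter $h$, attacks $b_t$ and listens to a set that contains each $j\ne b_t$ with probability $q(y_j)$. It then sets
$$\hat x_t(j)=\frac{x_t(j)\mathbf 1\{j\in O_t\}}{(1-p_t(j))\,q(y_j)},\qquad y^+=\arg\max_{y'}\big\{\langle y',\hat x_t\rangle-hD_f(y',y)\big\}.$$
Under chosen observation such a set can be sampled because $\sum_jq(y_j)\le m$. Lay intervals of lengths $q(y_j)$, $j\ne b_t$, end to end, and select those hit by a uniformly shifted copy of $\mathbb Z$.

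A tracker uses $f=\phi$ and maximizes over distributions that vanish at $\ell_t$. The base uses $h=g$ and
$$f=\psi:=\phi+40\kappa\chi,\qquad \chi(x)=(1-x)\ln(1-x),$$
and maximizes over all distributions. Since $\chi'(x)\to\infty$ as $x\to1$, we always have $p_t(j)<1$.

**Probers.** A prober decides when to try an alternative to the base. Its clock advances in *ticks*, and tick $i$ has an input $z_i\in[-1,1]$.

---
**Algorithm 1: Prober**

**Parameters:** an integer $h\ge1$ and $\epsilon\in(0,1]$.

**Initialization:** the prober is off, and its deadline is $\delta=0$.

**For each** tick $i$:

1. Independently draw a *slow mark* with probability $\epsilon$ and a *fast mark* with probability $1/(2h)$.
2. If off, turn on with running sum 0 when there is a slow mark, or when there is a fast mark and $i\le\delta$. Call this a *launch*.
3. If on, add $z_i$ to the running sum. If the sum is negative, turn off. If it is at least $h$, turn off, record a *success*, and set $\delta\leftarrow\max\{\delta,i\}+h^2$.

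---

**Scouts.** A scout lives for one block and owns each of its slots with probability $\pi$.

---
**Algorithm 2: Scout at level $k$**

**Parameters:** $\pi,\beta,\epsilon$, and $h=\pi\beta U_k/\kappa$. If $h<16$, the scout is dormant and does nothing.

**Initialization:** a tracker that is uniform on the non-leaders, and two probers with parameters $h,\epsilon$.

**In each owned slot,** select one of these three components uniformly.

- *Tracker.* With probability $\beta$, make a learning step for $w_t$ with parameter $h$.
- *Prober.*
  1. The first prober draws $c_t\sim w_t$. The second takes $c_t=\ell_t$.
  2. By a fair coin, let (attack, target, input) be $(b_t,c_t,x_t(c_t))$ or $(c_t,b_t,-x_t(b_t))$. If $c_t=b_t$, the input is 0 instead.
  3. Run Steps 1–2 of Algorithm 1.
  4. If the prober is on and $c_t\ne b_t$, make the indicated attack and listen with probability $\beta$, choosing the target if choice is allowed. The slot is a tick if the target is heard. If the prober is off or $c_t=b_t$, declare a tick with probability $\beta\rho$.
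  5. On a tick, run Step 3 of Algorithm 1. Otherwise undo its Steps 1–2.

Each success *deposits* $h/(\beta\rho)$, which is at most $U_k$ by (1).

---

Deposits are only bookkeeping. They estimate the reward gained over the base.

**Hiring.** Each block of level $k$ has three scouts, and only the hired ones act. Hiring is decided at the start of the block, lower levels first. All lotteries are independent.

| Type | $\pi$ | $\beta$ | $\epsilon$ | Hired when |
|---|---|---|---|---|
| 1 | $2^{-r-4}$ | $\gamma(g_k)$ | $1/g_k$ | account $(k,r)$ is positive, or it wins a lottery of probability $32^{-k}$ |
| 2 | $2^{-k-4}$ | $\gamma(g)$ | $8^k/g$ | it wins a lottery of probability $8^{-k}$ |
| 3 | $2^{-k-4}$ | $\gamma(g)$ | $1/g$ | always |

Here $r$ is the *rank* of the block: the largest level below $k$ whose current type 1 scout is hired, or 0 if there is none.

Let $V^1$ be the deposits of the type 1 scout up to the slot in which they first reach $4^{-k}U$, or up to the end of the block if they never do. Then $V^1\le2\cdot4^{-k}U$. When a hired type 1 scout finishes its block, the balance $B$ of account $(k,r)$ becomes $\max\{0,B+V^1-4U_k\}$.

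Type 1 scouts listen often enough to track at level $k$, and they must pay for themselves. Types 2 and 3 cover blocks in which the available gain is unusually concentrated.

To assign slots, fix disjoint subintervals of $[0,1]$:

- one of length $1/2$ for the base;
- one of length $2^{-r-4}$ for type 1 and each rank $r$;
- one of length $2^{-k-4}$ for each of types 2 and 3 and each level $k$.

Simultaneously hired type 1 scouts have different ranks, so no slot has two owners.

---
**Algorithm 3: SOLA**

**Initialization:** $g=16$.

**For each** phase:

1. Restart the base, set all accounts to zero, and put $H=1600U$.
2. In each slot, draw $b_t\sim p_t$ and an independent uniform $u_t\in[0,1]$. If $u_t$ lies in the base's interval, the base makes a learning step with probability $\gamma(g)$. If it lies in a hired scout's interval, that scout owns the slot.
3. If the total deposits of the phase reach $H$, end the phase, call it *profitable*, and halve $g$. Otherwise end it after $n$ slots, call it *full*, and double $g$.

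---

At $g=16$ all scouts are dormant, so $g$ never falls below 16.

### B. Regret Upper Bound

Fix a comparator $(j_t)$. Until the proof of Theorem 1, consider one phase and condition on everything before it. Let $\tau$ be its last slot.

For the analysis, run all components through slot $n$. Also simulate each unhired scout on the slots where $u_t$ lies in its interval, with the feedback it would have received. Give every component its own independent coins and observation sets. For a prober, draw the Bernoulli$(\beta\rho)$ tick indicator whether or not it is on, and generate its listening decision and observation set conditionally on that indicator. None of this changes the law of the actual play. Two facts follow.

- **(F1)** The tick times and inputs of a prober do not depend on its marks.
- **(F2)** The ranks and runs of the level $k$ scouts do not depend on the level $k$ lotteries.

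Let $\mathcal F_t$ contain all lotteries and all random variables of slots $1,\dots,t$. The regret of the base on an interval is
$$R(\sigma,\sigma']=\sum_{\sigma<t\le\sigma'}\langle e_{j_t}-p_t,x_t\rangle,$$
where $e_j$ is the $j$th unit vector. Let $s(\sigma,\sigma']$ count the slots $t$ with $\sigma<t<\sigma'$ and $j_t\ne j_{t+1}$.

**Lemma 1.** *Let $y_t$ be the base or a tracker, with $h\ge16$, and let $\theta$ be its probability of making a step in each slot. Put $y_t^+=y_t$ in slots without a step. Let $\mathcal T$ be a predictable set of slots, in which $j_t\ne\ell_t$ if $y_t$ is a tracker. Then*
$$\mathbf E\sum_{t\in\mathcal T}\langle e_{j_t}-y_t,x_t\rangle\le\frac h\theta\,\mathbf E\sum_{t\in\mathcal T}\big[D_f(e_{j_t},y_t)-D_f(e_{j_t},y_t^+)\big]+\frac{13}h\mathbf E|\mathcal T|.$$
*Here $h/\theta=2U/\kappa$ for the base and $h/\theta=3U_k/\kappa$ for a tracker at level $k$.*

*Proof.* In a step from $y$, first-order optimality gives
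$$\langle e_{j_t}-y,\hat x_t\rangle\le h\big[D_f(e_{j_t},y)-D_f(e_{j_t},y^+)\big]+\xi,\qquad \xi=\langle y^+-y,\hat x_t\rangle-hD_f(y^+,y).$$
Given the past and the occurrence of a step, $\hat x_t$ is unbiased. It therefore suffices to show that the conditional mean of $\xi$ is at most $13/h$. We bound each coordinate. Write $x=y_j$, $u=\hat x_t(j)/h\ge0$ and $v=(x+1/K)q(x)$.

Suppose $p_t(j)\le2/3$. Then $u\le1/(4q(x))$ and $\mathbf Eu^2\le3/(h^2q(x))$. For $x\le x'\le2x+1/K$ we have $f''(x')\ge1/(4v)$. The concave function $x'\mapsto u(x'-x)-D_f(x',x)$ is thus nonincreasing beyond $2x+1/K$. It is nonpositive below $x$, so its maximum is at most $2u^2v$. These coordinates contribute at most $\sum_j6(y_j+1/K)/h\le12/h$.

Only the leader can have $p_t(j)>2/3$, and it contributes nothing for a tracker. For the base, $\psi''\ge40\kappa/(1-x)$ on $[x,1)$. The leader's contribution is then at most
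$$\frac{h(1-x)\mathbf Eu^2}{80\kappa}\le\frac1{80\kappa q(x)h}\le\frac1h,$$
by $q(x)\ge\rho/3$ and (1). ∎

**Lemma 2.** *Let $y,p,p'$ be distributions, with all coordinates of $p$ and $p'$ less than one.*

1. *$0\le D_\phi(e_j,y)\le2\kappa$.*
2. *If $p(i)\le2/3$ for all $i\ne j$, then $D_\psi(e_j,p)\le82\kappa$.*
3. *If $p(j)>2/3$ and $p'(i)>2/3$ for some $i\ne j$, then $D_\psi(e_j,p')-D_\psi(e_j,p)\ge24\kappa$.*

*Proof.* The range of $\phi'$ has length at most $\kappa$, so $D_\phi(e_j,y)\le\kappa\|e_j-y\|_1\le2\kappa$. Direct calculation gives
$$D_\chi(e_j,p)=-\sum_{i\ne j}\ln(1-p(i)).$$
In part 2 this is at most 2. In part 3 it is at most $-\ln p(j)<\ln(3/2)$ at $p$, and at least $\ln3$ at $p'$. Finally, $40\ln2-2\ge24$. ∎

**Lemma 3.** *Let $Z_0=0,Z_1,\dots,Z_N$ have increments at most $Y>0$. Suppose $Z_N\ge aY+H'$, with $a$ a nonnegative integer and $H'>0$. Then there are $a$ distinct indices $i$, called good, such that $Z_{i'}>Z_{i-1}$ for all $i'\ge i$, and $Z_N-Z_{i-1}\ge H'$.*

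*Proof.* For $v=1,\dots,a$, let $i-1$ be the last index with $Z_{i-1}<vY$. Then $Z_{i-1}\in[(v-1)Y,vY)$, so these indices are distinct. All later values are at least $vY$, and both properties follow. ∎

The next lemma says that a prober collects a constant fraction of the available gain. It pays the waiting cost $1/\epsilon$ only once.

**Lemma 4.** *Fix $z_1,\dots,z_N\in[-1,1]$ and start a prober in any state. Let $A(i)$ count its successes in the first $i$ ticks. There is a random variable $X\ge0$ with*
$$\mathbf EX\le18h+36N/h+18/\epsilon$$
*such that the following holds simultaneously for all $i$ and all families of $P$ disjoint intervals in $\{1,\dots,i\}$: the sum of the inputs over the family is at most $18hA(i)+3hP+X$.*

*Proof.* Call an interval a *rise* if its sum is at least $2h$. Select disjoint rises greedily, always taking one that ends first. Let $M(i)$ count the selected rises that end by tick $i$. This is the largest possible number of disjoint rises in $\{1,\dots,i\}$.

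Cut each interval of the family whenever its running sum reaches $2h$. This produces rises of sum at most $3h$ and a remainder of sum less than $2h$. So the sum over the family is at most $3h(M(i)+P)$.

By Lemma 3 with $Y=1$ and $a=H'=h$, we can fix $h$ good ticks in each selected rise. If the prober is on at a good tick, it succeeds within that rise.

Call a selected rise *fast* if one of its good ticks has a fast mark. These events are independent, each with probability at least $1-e^{-1/2}>1/3$. Let $F_v$ count the fast rises among the first $v$, and put $X_1=\max_{v\ge0}(v-6F_v)$. Since $e^{1/6}(\frac23+\frac1{3e})<1$, the process $e^{v/6-F_v}$ is a supermartingale. The maximal inequality gives $\mathbf P(X_1\ge x)\le e^{-x/6}$, so $\mathbf EX_1\le6$.

Condition on the fast marks. Let the fast rises begin at ticks $a_1<\dots<a_F$, and put $a_{F+1}=N+1$. Call $v$ *blocked* if
$$a_{v'}-a_v>(v'-v)h^2/2\quad\text{for some }v'>v.$$
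Cover the blocked indices, from left to right, by disjoint ranges $[v,v')$ of this kind. This shows that there are at most $2N/h^2$ of them.

Suppose $v$ is not blocked and the $v$th fast rise contains a success. We claim that every later fast rise contains one too. Indeed, successes in fast rises $v,\dots,v'-1$ move the deadline to at least
$$a_v+(v'-v)h^2\ge a_v+(v'+1-v)h^2/2\ge a_{v'+1}.$$
So the prober is on at the fast-marked good tick of fast rise $v'$, and the claim follows by induction.

A slow mark on a good tick also forces a success. Let $X_2$ count the unblocked fast rises before the first unblocked one with such a mark, or all of them if there is none. Since $(1-\epsilon)^h\le1/(1+\epsilon h)$, we have $\mathbf EX_2\le1/(\epsilon h)$. At most $2N/h^2+X_2$ fast rises lack a success. Hence
$$M(i)\le X_1+6\big(A(i)+2N/h^2+X_2\big).$$
Take $X=3hX_1+36N/h+18hX_2$. ∎

We now bound the regret of the base by the deposits of any one scout. The leader may change many times while the comparator stays fixed. Part 3 of Lemma 2 will pay for these changes.

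**Lemma 5.** *Consider a scout at level $k$, hired or not, and stopping times $\sigma\le\sigma'$ with $(\sigma,\sigma']$ inside its block. Let $V$ be its deposits in this interval, and put*
$$\Lambda=U_k+\frac{n_k}h+\frac{\kappa}{\pi\beta\epsilon}.$$
*Then*
$$\mathbf ER(\sigma,\sigma']\le C\,\mathbf E\Big[\mathbf 1\{\sigma<\sigma'\}\big(V/\pi+U_ks(\sigma,\sigma']+\Lambda\big)\Big].$$

*Proof.* Condition on $\mathcal F_\sigma$, on the event $\{\sigma<\sigma'\}\in\mathcal F_\sigma$. The scout's parameters are then fixed. If it is dormant, $R\le n_k\le16\Lambda$. So assume $h\ge16$, and write $s=s(\sigma,\sigma']$.

The comparator divides the interval into $s+1$ segments. Divide each segment into maximal *pieces* on which $\mathbf 1\{\ell_t=j_t\}$ is constant. Let $P^=$ and $P^{\ne}$ count the pieces with $\ell_t=j_t$ and with $\ell_t\ne j_t$. Split $R=R^=+R^{\ne}$ in the same way. Both sets of slots are predictable.

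Call a piece with $\ell_t=j_t$ *inner* if it is neither first nor last in its segment, and let $Q$ count the inner pieces. The two kinds of pieces alternate within a segment, so
$$P^=+P^{\ne}\le2Q+3(s+1).\tag{3}$$

*Tracker.* Within a piece with $\ell_t\ne j_t$, no swap involves $j_t$, so swaps leave $D_\phi(e_{j_t},w_t)$ unchanged. Telescoping on each piece, Lemmas 1 and 2 give
$$\mathbf E\sum_{\ell_t\ne j_t}\langle e_{j_t}-w_t,x_t\rangle\le6U_k\mathbf EP^{\ne}+13\Lambda.\tag{4}$$

*Probers.* Each prober ticks with probability $\pi\beta\rho/3$ per slot. Its input has conditional mean $\frac12\langle w_t-p_t,x_t\rangle$ for the first prober and $\frac12\langle e_{\ell_t}-p_t,x_t\rangle$ for the second.

By (F1), we may condition on a prober's ticks and inputs from $\sigma$ to the end of the block and apply Lemma 4. That lemma holds for all families at once, so it does not matter that $\sigma'$ may depend on the marks. Take expectations and multiply by $6/(\pi\beta\rho)$. Using $h/(\pi\beta\rho)\le U_k$ and $\mathbf EN\le\pi\beta\rho n_k/3$, we get
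$$\mathbf E\sum_{\ell_t\ne j_t}\langle w_t-p_t,x_t\rangle\le18U_k\mathbf EP^{\ne}+108(\mathbf EV/\pi+\Lambda),\tag{5}$$
$$\mathbf ER^=\le18U_k\mathbf EP^=+108(\mathbf EV/\pi+\Lambda).\tag{6}$$

*Base.* On a piece $[t',t'']$ with $\ell_t=j_t=j$, the divergences in Lemma 1 telescope to $D_\psi(e_j,p_{t'})-D_\psi(e_j,p_{t''+1})$. This is at most $82\kappa$. On an inner piece, $j$ becomes the leader at $t'$ and is replaced at $t''+1$, so it is at most $-24\kappa$. At most $2(s+1)$ of these pieces are not inner, and $n_k/g\le U_k$. Therefore
$$\mathbf ER^=\le-48U\,\mathbf EQ+328U\,\mathbf E(s+1)+13U_k.\tag{7}$$

Average (7) and (6) with weights $U_k/U$ and $1-U_k/U$, and add (4) and (5). The terms that count pieces total at most $U_k\mathbf E[24(P^=+P^{\ne})-48Q]$. By (3), this is at most $72U_k\mathbf E(s+1)$. All other terms have the required form. ∎

Substituting the parameters of the three types gives
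$$\Lambda\le C2^rU_k\ \ (\text{type 1}),\qquad\Lambda\le C4^{-k}U\ \ (\text{type 2}),\qquad\Lambda\le C2^kU\ \ (\text{type 3}).\tag{8}$$

**Lemma 6.** *Let $\mathrm{Reg}$ be the attacker's regret against $(j_t)$ in the phase, including listening costs, and let $s=s(0,\tau]$. Then*
$$\mathbf E\,\mathrm{Reg}\le200U\big(\mathbf P(\text{full})-\mathbf P(\text{profitable})\big)+CU\,\mathbf Es,\tag{9}$$
*and, for every level $k$,*
$$\mathbf E\,\mathrm{Reg}\le C\big(U_k\mathbf Es+n/g_k\big).\tag{10}$$

*Proof.* Let $W\le2H$ be the total deposits of hired scouts by slot $\tau$. Call a block *begun* if its first slot is at most $\tau$.

*Step 1: the scouts pay for themselves.* When a prober is selected and on, the conditional mean of $x_t(I_t)-x_t(b_t)$ equals that of its input. Its expected gain over the base is therefore $1/(\beta\rho)$ times the expected sum of the inputs it adds.

If the prober has $A$ successes by $\tau$, that sum is at least $hA$ minus the number of launches. At most $h^2A$ of its ticks have satisfied $i\le\delta$, so fast marks cause at most $h\mathbf EA/2$ launches in expectation. Now account for slow marks and listening. Given the start of its block, the expected net gain of a hired scout is at least half its expected deposits minus the *running cost*
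$$\pi n_k(\epsilon+\lambda\beta).$$

By (2), and because the shares sum to at most one, the base's listening and the running costs of types 2 and 3 total at most $2U$ in expectation. The running cost of a type 1 scout is at most $U_k$.

Let $N_k$ count the begun blocks of level $k$ whose type 1 scout is hired. The truncation at zero forgives an account at most $4U_k$ at a time, and does so at most once per lottery win. Hence the fees $4U_k$ of the finished blocks total at most their deposits plus $4U_k$ per win. At most one block per level is unfinished. The expected number of wins at level $k$ is $32^{-k}n/n_k=2^{-k}U/U_k$. Summing over levels,
$$\sum_kU_k\mathbf EN_k\le\tfrac14\mathbf EW+2U\le CU.\tag{11}$$
Consequently
$$\mathbf E\,\mathrm{Reg}\le\mathbf ER(0,\tau]-\tfrac14\mathbf EW+4U.\tag{12}$$

*Step 2: proof of (9).* Let $t_0\le n$ be the last slot of the first comparator segment. Lemmas 1 and 2 give $\mathbf ER(0,t_0\wedge\tau]\le164U+13U$.

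Split $(t_0,\tau]$ among the at most $16^3$ blocks of level 1, and apply Lemma 5 to their type 3 scouts. These scouts are hired, so they deposit at most $2H$ by slot $\tau$. The interval $(t_0,\tau]$ is nonempty only if $s\ge1$. Its expected contribution is thus at most $CU\mathbf Es$.

In a profitable phase, $W/4\ge400U$. So (12) is at most $200U-400U\,\mathbf P(\text{profitable})+CU\mathbf Es$, which is (9).

*Step 3: one block of level $k$.* Recall the capped deposits $V^1$, and let $\sigma_1$ be the slot up to which they are counted. Define $V^2\le2H$ and $\sigma_2$ in the same way for the type 2 scout, with threshold $H$.

Split the block at $\sigma_1$ and at $\max\{\sigma_1,\sigma_2\}$, and discard the slots after $\tau$. Apply Lemma 5 to the three parts, using types 1, 2 and 3 in that order.

If the second part is nonempty, then $V^1\ge4^{-k}U$, which absorbs the type 2 overhead in (8). If the third part is nonempty, then $V^2\ge H$. In that case $2^kV^2$ absorbs both the type 3 overhead and the term $V/\pi\le C2^kH$. Summing over blocks,
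$$\mathbf ER(0,\tau]\le C\,\mathbf E\Big[U_ks+\sum_{\text{begun blocks}}\big(2^r(V^1+U_k)+2^kV^2\big)\Big].\tag{13}$$
Since $n/g_k=16^kU$, it remains to bound the expected sum by $C16^kU$.

*Step 4: type 2.* The values $V^2$ of the begun blocks whose type 2 scout is hired sum to at most $3H$. Indeed, all but the last of these blocks finish before $\tau$, so they deposit less than $H$ together. A block's type 2 lottery is independent of the pair formed by its $V^2$ and the event that it is begun. Hence
$$\mathbf E\sum_{\text{begun blocks}}2^kV^2\le2^k\cdot8^k\cdot3H\le C16^kU.$$

*Step 5: type 1.* Fix a rank $r<k$ and condition on all randomness except the level $k$ lotteries. By (F2), this fixes the blocks of rank $r$ and their values $V^1_1,V^1_2,\dots$, each at most $Y:=2\cdot4^{-k}U$. Put
$$Z_i=\sum_{v\le i}(V^1_v-4U_k).$$
Let $\nu$ be the first index at which the values of the hired blocks sum to at least $H$, or the last index if they never do.

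Fix an integer $a\ge0$, and suppose $Z$ first reaches $H+aY$ at index $i^*$. Lemma 3 gives $a$ good indices up to $i^*$. If one of them wins its lottery, the account stays positive from then through $i^*$. The hired values then sum to at least $H$, so $\nu\le i^*$. Therefore
$$\mathbf P\Big(\max_{i<\nu}Z_i\ge H+aY\Big)\le(1-32^{-k})^a.$$
Summing over $a$ gives
$$\mathbf E\max_{i\le\nu}Z_i\le H+Y+32^kY\le C8^kU.$$

Let $M_r$ count the begun blocks of level $k$ and rank $r$. Then $M_r\le\nu$, because deposits before $\tau$ total less than $H$. The expected sum of $V^1+U_k$ over these blocks is thus at most $5U_k\mathbf EM_r+C8^kU$.

For $r=0$, we have $U_kM_0\le n/g_k=16^kU$. For $r\ge1$, every such block lies inside a begun block of level $r$ whose type 1 scout is hired. So $M_r\le N_rn_r/n_k$, and (11) gives
$$U_k\mathbf EM_r\le16^{k-r}U_r\mathbf EN_r\le C16^{k-r}U.$$
The type 1 terms of (13) therefore total at most $C\sum_{r<k}2^r(16^{k-r}+8^k)U\le C16^kU$. With (12), this proves (10). ∎

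*Proof of Theorem 1.* The regret never exceeds $2T$. If $n(16)>T/S$, then $T\le64\sqrt{\kappa ST}$ and we are done. Otherwise let $g^*\ge16$ be the largest power of two with $n(g^*)\le T/S$. This inequality and $n(2g^*)>T/S$ give
$$SU(g^*)\le\frac T{g^*}\le2\max\big\{\sqrt{\kappa ST},\ (\lambda\kappa S)^{1/3}T^{2/3}\big\}.\tag{14}$$

After slot $T$, set the rewards to zero, keep the comparator fixed, and let the last phase finish. This cannot reduce the regret.

We first bound the sum of the maximum lengths $n$ of the phases. Apart from the last phase, the full phases contribute at most $T$. Each profitable phase can be matched with a distinct earlier full phase of half its scale, so these contribute at most $8T$. The last phase has $n\le8T$. The sum is therefore at most $17T$.

For a phase with $g>g^*$, choose a level with $g^*/16\le g_k\le g^*$ and apply (10). For a phase with $g\le g^*$, apply (9). Let $F_g$ and $E_g$ count the full and profitable phases of scale $g$. Adding the conditional bounds gives
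$$\mathrm{Regret}(S,T)\le C\Big(SU(g^*)+\frac T{g^*}\Big)+200\,\mathbf E\sum_{g\le g^*}U(g)(F_g-E_g).$$

The scale moves only by doubling and halving, so $F_g\le E_{2g}+1$. By (2), the last sum is at most
$$U(g^*)F_{g^*}+\sum_{g<g^*}U(g)\le\frac{17T}{g^*}+U(g^*).$$
The theorem follows from (14) and (1). ∎

### C. The Two Attacking Schemes

**Corollary 1 (ABOA).** *With $\lambda=0$, SOLA has regret at most $C\sqrt{ST(K/m)\ln K}$ under random observation, and at most $C\sqrt{ST(K/m+\ln K)}$ under chosen observation.*

*Proof.* Substitute the two values of $d$ in Theorem 1. ∎

**Corollary 2 (AORO).** *An AORO attacker that knows neither $S$ nor $T$ can achieve regret at most $C\min\{T,(dS)^{1/3}T^{2/3}\}$, where $d=K/m+\ln K$.*

*Proof.* Run SOLA with chosen observation and $\lambda=1$, and omit the attack whenever it listens. The reward lost in such a slot is at most the price. If $dS\le T$, then $\sqrt{dST}\le(dS)^{1/3}T^{2/3}$. Otherwise the bound $T$ suffices. ∎

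**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $K,m,\lambda$, all $1\le S\le T$, either observation capability, and any attacker, even one that knows $S$ and $T$, some binary reward sequence gives*
$$\mathrm{Regret}(S,T)\ge c\min\big\{T,\ \sqrt{dST}+(\lambda dS)^{1/3}T^{2/3}\big\}.$$
*For AORO, the lower bound is $c\min\{T,(dS)^{1/3}T^{2/3}\}$ with $d=K/m+\ln K$.*

The proof is in the Appendix. Thus Theorem 1 and both corollaries are optimal up to absolute constants.

## V. Performance Evaluation

Our comparison is analytical. We have run no simulations, and the constants in Theorem 1 are large. All rates in the table are capped at $T$.

| Scheme | Upper bound in [1] ($S=1$, $T$ known) | Minimax rate (all $S$; $S$ and $T$ unknown) |
|---|---|---|
| ABOA, random observation | $\sqrt{T(K/m)\ln K}$ | $\sqrt{ST(K/m)\ln K}$ |
| ABOA, chosen observation | $\sqrt{T(K/m)\ln K}$ | $\sqrt{ST(K/m+\ln K)}$ |
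| AORO, $m=1$ | $(K\ln K)^{1/3}T^{2/3}$ | $(SK)^{1/3}T^{2/3}$ |

Two further consequences follow from the matching bounds.

- An attacker that chooses about $K/\ln K$ channels does as well, up to a constant, as one that hears all other channels. Under random observation this requires a constant fraction of the channels.
- The listening price leaves the rate unchanged as long as $\lambda=O(\sqrt{dS/T})$.

## VI. Conclusions and Future Work

We determined the minimax switching regret of a PUE attacker for every number of channels, observation capability and listening price. The attacker loses at most a constant factor by knowing neither the horizon nor the number of switches.

The guarantees hold in expectation and assume oblivious rewards. High-probability bounds, secondary users that react to attacks, and several cooperating attackers remain to be studied.

## Appendix: Proof of Theorem 2

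Use $S$ consecutive periods of length $L=\lfloor T/S\rfloor\ge T/(2S)$, and give zero rewards in any remaining slots. In each period, draw a channel $J$ uniformly and independently. Rewards are independent Bernoulli variables, with mean $\frac12+\Delta$ on $J$ and $\frac12$ elsewhere. The comparator follows $J$.

Earlier periods act only as internal randomness, so it suffices to study one period. Its expected regret is
$$\Delta\sum_{t=1}^L\mathbf P(I_t\ne J)+\lambda\mathbf EB,\tag{15}$$
where $B$ counts the listening slots.

Let $d'$ be either $K/m$ or $(\ln K)/\rho$. For $M>0$, put $\Delta=\frac18\min\{1,\sqrt{d'/M}\}$.

*Claim.* If the attacker listens at most $M$ times, then $\mathbf P(I_t=J)\le3/4$ for every $t$.

Let $\mathbf P_j$ be the law of the attacker's history given $J=j$, and let $\mathbf P_0$ be its law when all means are $\frac12$. Let $N_j$ count the observations of channel $j$. Each such observation contributes at most $6\Delta^2$ to the relative entropy between these laws, in either direction. Note that $\frac1K\sum_j\mathbf P_0(I_t=j)=1/K$.

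Suppose $d'=K/m$. Since $\sum_jN_j\le mM$, the chain rule and the inequalities of Pinsker and Jensen give
$$\mathbf P(I_t=J)\le\frac1K+\sqrt{3\Delta^2mM/K}\le\frac12+\frac{\sqrt3}8<\frac34.$$

Suppose $d'=(\ln K)/\rho$. Then $\mathbf E_jN_j\le\rho M$. Write $\mathrm{kl}$ for binary relative entropy. Data processing and convexity give
$$\mathrm{kl}\big(\mathbf P(I_t=J),1/K\big)\le\frac1K\sum_j\mathrm{KL}(\mathbf P_j\|\mathbf P_0)\le6\Delta^2\rho M<\tfrac16\ln K.$$
On the other hand, $\mathrm{kl}(3/4,1/K)\ge\frac16\ln K$. This is checked directly for $K=2$, and for $K\ge3$ it follows from $\mathrm{kl}(3/4,1/K)\ge\frac34\ln K-0.57$. The claim follows.

With $M=L$, the claim applies to every attacker. So (15) is at least $\frac1{32}\min\{L,\sqrt{d'L}\}$.

For $\lambda>0$, take instead $M=d'^{1/3}(L/\lambda)^{2/3}$. If $\mathbf EB\ge M/8$, then (15) is at least $\lambda M/8$. Otherwise $\mathbf P(B>M)\le1/8$. In that case apply the claim to the attacker modified to stop listening after $\lfloor M\rfloor$ times. The two attackers agree unless $B>M$, so the original one has $\mathbf P(I_t=J)\le7/8$. In both cases (15) is at least
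$$\tfrac1{64}\min\big\{L,(\lambda d')^{1/3}L^{2/3}\big\}.$$

The larger value of $d'$ is at least $d/2$. Take the better of the two choices of $M$ and sum over the $S$ periods. This gives the stated bound on average over the reward sequences, and hence for some fixed sequence.

For AORO, set $I_t=1$ in observation slots. Each such slot has conditional expected regret $\frac12+\Delta$, so (15) with $\lambda=\frac12$ is a lower bound on the regret of a period. The argument for chosen observation never used $I_t\notin O_t$, so it applies unchanged. ∎
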